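# Counting Cracks in Planar Star-Shaped Gradient Tracking

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 49Q10, 35R25, 30C45, 31A15.

*Key words and phrases.* shape optimization, ill-posed problem, shape Hessian, slit domain, condenser capacity.

**Abstract.** We study the gradient tracking problem of Eppler and Harbrecht for the Poisson equation with a nonnegative source, over the planar star-shaped domains lying between two fixed ones. If the target cannot be attained, which is the generic case, every optimal domain is the hold all with finitely many radial cracks or sectors removed.

We count these notches when an exact state, radially decreasing between the constraints and analytic along the inner one, is perturbed by noise of size $\delta\to0$. Along unattainable targets, the optimal domains select the smallest member $\Omega_0$ of a one-parameter family of exact solutions. For almost every noise profile, in the sense of prevalence, the number of notches is asymptotic to $(2\pi)^{-1}\operatorname{cap}(B,\Omega_0)\log(1/\delta)$, where $B$ is the tracking region. Their tips are distributed according to the condenser equilibrium measure. If the exact state is not constant on the inner constraint, the same quantity is an asymptotic lower bound for all unattainable targets within distance $\delta$.

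## Introduction

In compact gradient tracking one seeks a domain $\Omega$ whose state has a prescribed gradient on a fixed set $B\subset\Omega$. Eppler and Harbrecht [3] analyzed this problem at smooth stationary domains. For nondegenerate data, they showed that the adjoint state vanishes outside $B$ and that the shape Hessian is compact. They also found an exceptional direction in which the Hessian can vanish, and they attributed the oscillations of computed boundaries to the lack of coercivity.

An arbitrarily small change of the target makes it unattainable, although the linearized problem is approximately controllable [2]. In the plane, optimal domains still exist by a theorem of Šverák [12]. We ask whether these exact minimizers oscillate themselves and, if so, *how often and where*.

We answer this for planar star-shaped domains between two fixed ones, with a nonnegative source and no volume constraint. For an unattainable target, the optimal boundary follows the hold all except for a finite number $m\ge1$ of notches. Now perturb an exact state, subject to the assumptions of Subsection 2.1, by $\delta\xi$. For almost every profile $\xi$ we prove
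$$m=\Big(\frac{\operatorname{cap}(B,\Omega_0)}{2\pi}+o(1)\Big)\log\frac1\delta ,$$
and we determine the limit distribution of the tips. Here $\Omega_0$ is reached by following the exceptional direction until the inner constraint is touched. For perturbations by point sources in $\Omega_0\setminus B$ we obtain the same law with a larger explicit constant.

Radial slits are classical in extremal problems for starlike functions, see Hummel [7] and, for domains between two discs, Barnard and Lewis [1]. Our structure theorem carries this phenomenon over to the tracking problem. The main contribution is the sharp count, for which we know no precedent in shape optimization. The convergence theory of [4] does not apply, since it requires a coercive Hessian. The closest counting results that we know concern convex likelihood problems. Polyanskiy and Wu [10] obtained a logarithmic upper bound for the number of atoms of a fitted mixture, see also [6]. Like them, we derive the upper bound from the zeros of an analytic dual function. The matching lower bound uses the sign changes of the state error. The resulting equidistribution is in the spirit of Kadec's theorem on alternation points [9].

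Section 1 determines the structure of the optimal domains. Section 2 contains the selection of $\Omega_0$, the lower bound for arbitrary noise and the asymptotic law. Section 3 verifies the hypothesis on the noise and draws consequences for discretization and regularization.

Throughout, $\mathbb R^2=\mathbb C$, $\mathbb S=\mathbb R/2\pi\mathbb Z$, and $\mathbb D$ is the unit disc. The norm and inner product of $L^2(M)$ are $\|\cdot\|_M$ and $(\cdot,\cdot)_M$. We write $X\lesssim Y$ if $X\le CY$, where $C$ may depend on the data and on fixed auxiliary parameters.

## 1. The Structure of the Optimal Domains

**1.1. The Shape Problem.** Let $B$ be the closure of a smooth Jordan domain. For a positive lower semicontinuous function $r$ on $\mathbb S$, put
$$\Omega[r]=\{0\}\cup\{x\ne0:|x|<r(\arg x)\}.$$
Fix smooth functions $0<a<b$, set $D_-=\Omega[a]$ and $D=\Omega[b]$, and assume $B\subset D_-$. The class $\mathcal U=\{\Omega[r]:a\le r\le b\}$ consists of all open sets between $D_-$ and $D$ that are star-shaped with respect to $0$. Given $u_d\in H^1(B)$, we consider
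$$J(\Omega)=\tfrac12\|\nabla(u_\Omega-u_d)\|_B^2\to\min,\qquad\Omega\in\mathcal U,\tag{1.1}$$
where
$$-\Delta u_\Omega=f\ \text{ in }\Omega,\qquad u_\Omega\in H_0^1(\Omega).\tag{1.2}$$
We assume that $f\in L^\infty(D)$ is nonnegative and not identically zero in $D_-$. Dirichlet data $g$ are covered, by passing to $u-g$, if $f+\Delta g$ has these properties. The state is positive in $\Omega$, and its extension by zero is continuous because $\Omega$ is simply connected.

We write $\Omega_k\to\Omega$ if $\overline D\setminus\Omega_k\to\overline D\setminus\Omega$ in the Hausdorff metric. The class $\mathcal U$ is compact for this convergence, and each compact subset of $\Omega$ eventually lies in $\Omega_k$. Since the complements are connected, Šverák's theorem [12] gives $u_{\Omega_k}\to u_\Omega$ in $H_0^1(D)$. Hence optimal domains exist. By Carathéodory's kernel theorem, the Riemann maps $\psi:\mathbb D\to\Omega$, normalized by $\psi(0)=0<\psi'(0)$, converge locally uniformly as well.

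Write $u_d=\widehat u_d+\varphi$ with $-\Delta\widehat u_d=f$ in $B$ and $\varphi\in H_0^1(B)$. Since $\nabla\varphi$ is orthogonal to harmonic gradients, replacing $u_d$ by $\widehat u_d$ changes $J$ by a constant. **We therefore assume $-\Delta u_d=f$ in $B$**, and call $u_d$ *attainable* if $\min J=0$. Modulo constants, the attainable targets form a compact subset of an infinite dimensional affine space. The unattainable ones are thus open and dense.

**1.2. The Switching Function.** Fix $\Omega\in\mathcal U$ with Riemann map $\psi$ and Green function $G$. Since $\psi$ is starlike, $\arg(\psi(z)/z)$ is the Poisson integral of $\beta(t)-t$, where $\beta$ is nondecreasing and $\beta(t+2\pi)=\beta(t)+2\pi$, see [11, Section 3.6]. A jump of $\beta$ would make $\psi$ unbounded. Thus $\beta$ is continuous, and $\arg\psi(z)\to\beta(t)$ as $z\to e^{it}$.

The residual $e=u_\Omega-u_d$ is harmonic in the interior of $B$. The adjoint state $p\in H_0^1(\Omega)$ is defined by
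$$(\nabla p,\nabla\varphi)_\Omega=(\nabla e,\nabla\varphi)_B\quad\text{for all }\varphi\in H_0^1(\Omega),\tag{1.3}$$
so that
$$p(y)=(\nabla e,\nabla G(\cdot,y))_B,\qquad y\in\Omega\setminus B.\tag{1.4}$$
The function $p\circ\psi$ vanishes on the unit circle and extends harmonically across it. Hence there is a real analytic function $k$ such that, uniformly in $t$,
$$p\big(\psi((1-\varepsilon)e^{it})\big)=\varepsilon k(t)+O(\varepsilon^2).\tag{1.5}$$

**Lemma 1.1.** *If $v$ is bounded and harmonic in $\Omega$, and $v^*$ denotes the boundary values of $v\circ\psi$, then*
$$(\nabla e,\nabla v)_B=\int_0^{2\pi}k\,v^*\,dt.\tag{1.6}$$
*If $J(\Omega)>0$, then $k$ has finitely many zeros and takes both signs.*

*Proof.* By (1.4), $k(t)$ is the functional $(\nabla e,\nabla\,\cdot\,)_B$ applied to the Poisson kernel with pole $e^{it}$, transplanted to $\Omega$. Poisson's formula gives (1.6). The choice $v=1$ shows $\int k\,dt=0$, so it remains to exclude $k\equiv0$.

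In that case unique continuation gives $p=0$ in $\Omega\setminus B$, as in [3, Lemma 1.2]. Then $p|_B\in H_0^1(B)$, and testing (1.3) with $p$ yields $p=0$. Testing with an extension of $e$ now yields $J(\Omega)=0$. □

**1.3. Finitely Many Notches.** An optimal domain has no a priori regularity, so we use monotone perturbations in place of shape derivatives.

**Lemma 1.2.** *Let $\Omega=\Omega[r]$ be optimal and let $I\subset\mathbb S$ be an open arc. If $k<0$ on $\beta^{-1}(I)$, then $r=b$ on $I$. If $k>0$ on $\beta^{-1}(I)$, then $r=a$ on $I$.*

*Proof.* Suppose that the assertion fails at some point. Choose an open arc $I'$ around it with $\overline{I'}\subset I$. In the first case, replace $r$ by $\min\{b,r+\varepsilon\}$ on $I'$. In the second, replace it by $\max\{a,r-\varepsilon\}$ on $\overline{I'}$. This defines $\Omega'\in\mathcal U$ with $\Omega'\ne\Omega$, and $\Omega'\to\Omega$ as $\varepsilon\to0$.

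The function $v=u_{\Omega'}-u_\Omega$ has one sign. It is harmonic in the smaller of the two domains and nonzero at one of its boundary points. Hence $0\ne v(0)\to0$. Harnack's inequality in $D_-$ gives
$$J(\Omega')-J(\Omega)\le(\nabla e,\nabla v)_B+C|v(0)|^2.\tag{1.7}$$
We reach a contradiction by showing $(\nabla e,\nabla v)_B\le-\kappa|v(0)|$ for small $\varepsilon$, with a fixed $\kappa>0$.

In the first case, $v^*\ge0$ vanishes outside the compact set $\beta^{-1}(\overline{I'})$, on which $k$ is negative. The claim follows from (1.6).

In the second case, the extension of $u_{\Omega'}$ by zero satisfies $-\Delta u_{\Omega'}\le f$. Thus $-v$ is the Green potential in $\Omega$ of a measure $\nu\ge0$ carried by $\Omega\setminus\Omega'$. As $\varepsilon\to0$, the sets $\psi^{-1}(\Omega\setminus\Omega')$ accumulate only at points $e^{it}$ with $\beta(t)\in\overline{I'}$. By (1.5), we have $p\ge\kappa G(0,\cdot)$ on $\Omega\setminus\Omega'$ for small $\varepsilon$. Therefore (1.4) gives
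$$(\nabla e,\nabla v)_B=-\int p\,d\nu\le-\kappa|v(0)|.\qquad\square$$

A *crack* is a segment $\{x\in\overline D:\arg x=\theta,\ |x|\ge d\}$ with $a(\theta)\le d<b(\theta)$. A *sector* is a set $\{x\in\overline D\setminus D_-:\arg x\in I\}$, where $I\ne\mathbb S$ is a closed arc of positive length. Both are called *notches*.

**Theorem 1.3.** *If the target is unattainable, every optimal domain is $D$ with $m$ disjoint notches removed, where $1\le m<\infty$. In particular, its radial function is discontinuous.*

*Moreover, there are $t_1<\dots<t_m<t_{m+1}=t_1+2\pi$ with $\psi(e^{it_j})\in\partial D$ such that the directions $\beta(t_j)$ and $\beta(t_{j+1})$ enclose exactly the $j$-th notch, and $k$ has at least two zeros in $(t_j,t_{j+1})$, counted with multiplicity.*

*Proof.* Let $\Theta$ be the image under $\beta$ of the finite zero set of $k$. The preimage of each component of $\mathbb S\setminus\Theta$ is connected and contains no zero of $k$. By Lemma 1.2, either $r=a$ or $r=b$ on that component. In the former case, lower semicontinuity gives $r=a$ at its endpoints too.

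This proves the first assertion unless $r\equiv a$ or $r\equiv b$. In these two cases $\beta$ is a homeomorphism, and Lemmata 1.1 and 1.2 contradict each other.

Choose a direction $\beta(t_j)\notin\Theta$ in each arc between consecutive notches. Then $k(t_j)<0$. By Lemma 1.2, $k$ cannot be negative on all of $(t_j,t_{j+1})$, which gives the two zeros. □

The boundary of such a domain is locally connected. Thus $\psi$ is continuous on $\overline{\mathbb D}$. As $t$ runs from $t_j$ to $t_{j+1}$, the point $\psi(e^{it})$ follows $\partial D$, moves inward along a ray, possibly follows $\partial D_-$, and returns to $\partial D$ along a ray.

## 2. Counting the Notches

**2.1. Selection along the Exceptional Direction.** Throughout this section we fix an exact state $u_0\in C^2(\overline D)$ with $-\Delta u_0=f$ and
$$\langle x,\nabla u_0\rangle<0\ \text{ on }\overline D\setminus D_-,\qquad c_1:=\max_{\partial D}u_0<\min_{\partial D_-}u_0=0.\tag{2.8}$$
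The value $0$ is only a normalization. We also assume that
$$\theta\mapsto u_0\big(a(\theta)e^{i\theta}\big)\ \text{ is real analytic.}\tag{2.9}$$

If $\nabla u_\Omega=\nabla u_0$ on $B$, then $u_\Omega=u_0-c$ in $\Omega$ by unique continuation. Hence the target $u_0$ is attained precisely by the domains
$$\Omega_c=\{x\in D:u_0(x)>c\},\qquad c_1\le c\le0.$$
This family follows the exceptional direction of [3]. Its smallest member $\Omega_0$ has a $C^2$ boundary $\Gamma_0\subset D$. We denote the Riemann map of $\Omega_c$ by $\psi_c$.

**Lemma 2.1.** *Let $c_1\le c<0$. If $v$ is harmonic in $\Omega_c$ and $\sup|v|$ is sufficiently small, there is $\Omega'\in\mathcal U$ with continuous radial function and $\nabla u_{\Omega'}=\nabla(u_0+v)$ on $B$.*

*Proof.* By interior estimates, $u_0+v$ has negative radial derivative on $\overline{\Omega_{3c/4}}\setminus D_-$. It exceeds $c/2$ on $\overline{D_-}$ and is less than $c/2$ on $\partial\Omega_{3c/4}$. The domain $\Omega'=\{x\in\Omega_{3c/4}:u_0+v>c/2\}$ is therefore admissible with continuous radial function, and its state is $u_0+v-c/2$. □

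**Proposition 2.2.** *Along any sequence of unattainable targets with $\|\nabla(u_d-u_0)\|_B\to0$, the optimal domains converge to $\Omega_0$.*

*Proof.* Every subsequential limit attains $u_0$, so it is some $\Omega_c$. If $c<0$, the harmonic functions $v=u_\Omega-u_0+c$ tend to zero uniformly on $\Omega_{c/2}$. Lemma 2.1 then produces an optimal domain with continuous radial function, contrary to Theorem 1.3. □

**2.2. A Lower Bound for Arbitrary Noise.** Let $\zeta$ map $A=\{\rho<|w|<1\}$ conformally onto $\Omega_0\setminus B$, with the unit circle corresponding to $\Gamma_0$. Then
$$\operatorname{cap}(B,\Omega_0)=\frac{2\pi}{\log(1/\rho)}.$$
The image $\mu$ of normalized arc length under $\zeta$ is the equilibrium measure of this condenser on $\Gamma_0$. For $\rho<s<1$, let $\Gamma^s=\zeta(\{|w|=s\})$, and let $K^s$ be the compact region bounded by $\Gamma^s$.

On $\Gamma^s$, the harmonic measure of $\partial B$ equals $\omega(s)=\log s/\log\rho$. Apply the two-constants theorem after moving $\partial B$ and $\Gamma_0$ slightly inward. For every small $\varepsilon>0$ this gives $s'\in(s,1)$ such that
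$$\max_{K^s}|\Phi|\lesssim\|\Phi\|_B^{\omega(s)-\varepsilon}\Big(\max_{K^{s'}}|\Phi|\Big)^{1-\omega(s)+\varepsilon}\tag{2.10}$$
for all $\Phi$ holomorphic near $K^{s'}$.

Let $g$ be the Green function of $\widetilde A=\{\rho<|w|<1/\rho\}$, with singularity $-\log|w-w'|$. Rotational symmetry gives
$$\frac1\pi\int_0^{2\pi}g(w,e^{i\vartheta})\,d\vartheta=\log\frac{|w|}\rho,\qquad\rho<|w|\le1.\tag{2.11}$$

Now let $\Omega$ run through optimal domains as in Proposition 2.2. The maps $\zeta_\Omega=\psi\circ\psi_0^{-1}\circ\zeta$ converge to $\zeta$ locally uniformly in $A$. By reflection, $\psi_0^{-1}\circ\zeta$ induces a fixed analytic diffeomorphism of the unit circle. We use it to regard the $t_j$ and the zeros of $k$ as points of the circle $|w|=1$.

Fix an interior point $x_0$ of $B$, and put
$$h=u_\Omega-u_0+c_\Omega,$$
where the constant $c_\Omega\to0$ is determined by $h(x_0)=0$. Let $H$ be holomorphic in $\Omega$ with $\operatorname{Re}H=h$ and $H(x_0)=0$, and let $F=H'=2\partial_zh$. Since $0\le u_\Omega\le u_D$, the functions $H$ and $F$ are eventually uniformly bounded on each compact subset of $\Omega_0$.

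The *tip* $x_j$ of the $j$-th notch is a point of that notch at which $u_0$ is maximal. We call the notch *deep* if $u_0(x_j)>c_\Omega$. The next lemma adapts the classical device of multiplying by a function with the same sign changes.

**Lemma 2.3.** *For unattainable targets close to $u_0$, there are points $w_1,\dots,w_{2\ell}$ on the unit circle and a function $W$, holomorphic in $\widetilde A$, with*
$$|W|=\exp\Big(-\sum_{i}g(\cdot,w_i)\Big)\tag{2.12}$$
*and the following properties.*

(i) *The arc $(t_j,t_{j+1})$ contains at least two of the $w_i$ if the $j$-th notch is deep, and none otherwise. The total number of points in excess of two per deep notch is uniformly bounded.*

(ii) *The real part of $Y=(H\circ\zeta_\Omega)W$ extends continuously to the unit circle, where it equals $|h\circ\zeta_\Omega|\,|W|$.*

*Proof.* On $\partial\Omega$ we have $h=c_\Omega-u_0$. This is positive on $\partial D$, decreases as one enters a notch and increases as one leaves it. Let the $w_i$ be the endpoints of the components of the closure of $\{|w|=1:h\circ\zeta_\Omega<0\}$. Two components belonging to the same notch are separated by an isolated critical point of the function (2.9). There are finitely many such points, which proves (i).

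By symmetry, the conjugate of $g(\cdot,w_i)$ has period $\pm\pi$ around the inner boundary of $\widetilde A$. Since the number of points is even, (2.12) defines a single-valued $W$ with simple zeros $w_i$. The function $\overline{W(1/\bar w)}$ has the same modulus. After multiplication by a unimodular constant, $W$ is therefore real on the unit circle and satisfies $(h\circ\zeta_\Omega)W\ge0$ there.

Finally, $\operatorname{Im}W=O(1-|w|)$, while $\operatorname{Im}H\circ\zeta_\Omega$ grows at most logarithmically because $h$ is bounded. This proves (ii). □

**Theorem 2.4.** *Assume (2.8) and (2.9), and suppose that $u_0$ is not constant on $\partial D_-$. Then, uniformly over all unattainable targets with $\|\nabla(u_d-u_0)\|_B\le\delta$ and all their optimal domains,*
$$m\ge\Big(\frac{\operatorname{cap}(B,\Omega_0)}{2\pi}-o(1)\Big)\log\frac1\delta\qquad(\delta\to0).$$

*Proof.* For small $\varepsilon$, the set $\{|h|<\varepsilon\}\cap\partial\Omega$ avoids $\partial D$ and meets each radial side in a segment of length $\lesssim\varepsilon$. Its part on $\partial D_-$ is contained in a bounded number of arcs of length $\lesssim\varepsilon^\gamma$, with a fixed $\gamma\in(0,1]$, because the critical points of (2.9) have finite order.

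By Beurling's estimate, the part of $\partial\Omega$ in a disc of radius $d$ has harmonic measure $\lesssim d^{1/2}$ at the origin. Hence $\{|h\circ\zeta_\Omega|<\varepsilon\}$ has length $\lesssim m\varepsilon^{\gamma/2}$ on the unit circle. The mean of $\log|h\circ\zeta_\Omega|$ over this circle is therefore at least $-C\log(2m)$.

By (2.11), the mean of $\log|W|$ is $\ell\log\rho$, and $\ell\le m+C$. The mean of the holomorphic function $Y$ over $|w|=s$ does not depend on $s$. Jensen's inequality, Lemma 2.3 and $|W|\le1$ now give
$$\rho^m(2m)^{-C}\lesssim\int_{|w|=1}|h\circ\zeta_\Omega|\,|W|\,|dw|\lesssim\max_{|w|=s}|H\circ\zeta_\Omega|.$$
Comparison with $\Omega_0$ shows $\|F\|_B\le2\delta$. By (2.10), the right-hand side is at most $\delta^{\omega(s)-o(1)}$. Letting $s\downarrow\rho$ proves the assertion. □

**2.3. The Eigenfunctions of the Shape Hessian.** By [3], the shape Hessian at an exact solution is $\|\nabla du\|_B^2$, where the local shape derivative $du$ is harmonic. We diagonalize this form relative to $\|\nabla du\|_{\Omega_0}^2$, identifying $\nabla du$ with the element $2\partial_zdu$ of the Bergman space $A^2(\Omega_0)$.

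The restriction $A^2(\Omega_0)\to A^2(B)$ is compact and injective, and it has dense range. We obtain eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$ and a doubly orthogonal system $\phi_j\in A^2(\Omega_0)$, cf. [5]. It is an orthonormal basis of $A^2(B)$ and satisfies
$$(\Phi,\phi_j)_B=\lambda_j(\Phi,\phi_j)_{\Omega_0}\quad\text{for all }\Phi\in A^2(\Omega_0).\tag{2.13}$$
We abbreviate $\Phi_j=(\Phi,\phi_j)_B$.

By Erokhin's theorem, see [13], the Kolmogorov widths $d_j$ of the unit ball of $H^\infty(\Omega_0)$ in $C(B)$ satisfy $d_j^{1/j}\to\rho$. The numbers $\lambda_j^{1/2}$ are the corresponding widths for the Bergman norms. Up to constants, they are bounded above by the uniform widths for a slightly smaller $\Omega_0$, and below by those for a slightly smaller $B$. Hence
$$\lambda_j^{1/j}\to\rho^2.\tag{2.14}$$

**Lemma 2.5.** *Let $\rho<s<1$ and $\varepsilon>0$. For all $j$ and all $\Phi$ holomorphic near $K^s$,*
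$$\max_{K^s}|\phi_j|\lesssim e^{\varepsilon j}(s/\rho)^j,\qquad|\Phi_j|\lesssim e^{\varepsilon j}(\rho/s)^j\max_{K^s}|\Phi|.$$

*Proof.* The first bound follows from (2.10), (2.14) and $\|\phi_j\|_{\Omega_0}=\lambda_j^{-1/2}$.

For the second, put $C_j(z)=((z-\cdot)^{-1},\phi_j)_B$. These functions are holomorphic and locally uniformly bounded outside $B$. By (2.13), $|C_j|\lesssim\lambda_j^{1/2}$ on compact sets outside $\overline{\Omega_0}$. The two-constants theorem, with both curves moved slightly outward, gives $|C_j|\lesssim e^{\varepsilon j}(\rho/s)^j$ on $\Gamma^s$. Now use $2\pi i\,\Phi_j=\int_{\Gamma^s}\Phi\,C_j\,dz$. □

A *noise profile* is a harmonic function $\xi\in H^1(B)$. Put $\xi_j=(2\partial_z\xi,\phi_j)_B$. We say that $\xi$ has *rate* $\tau\in(\rho,1]$ if
$$\lim_{N\to\infty}\Big(\max_{N\le j\le\alpha N}|\xi_j|\Big)^{1/N}=\tau\quad\text{for every }\alpha>1.\tag{2.15}$$
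Proposition 3.1 shows that almost every profile has rate $1$. The following lemma supplies our comparison domains.

**Lemma 2.6.** *Let $\gamma>0$. For all large $n$ and all $\eta\in A^2(\Omega_0)$ with $\|\eta\|_{\Omega_0}\le e^{-\gamma n}$, there is $\Omega'\in\mathcal U$ with*
$$\|2\partial_z(u_{\Omega'}-u_0)-\eta\|_B\le\rho^{2n}.$$

*Proof.* Since $\psi_c\to\psi_0$ as $c\uparrow0$, there is $q<1$ with $|\psi_c^{-1}|\le q^3$ on $B$ for all $c$ near $0$. Choose $M$ with $q^M<\rho^2$, then $q_1\in(q,1)$ with $q_1^{-M}<e^\gamma$. Finally, choose $c<0$ such that $\psi_c(\{|z|\le q_1\})\subset\Omega_0$.

Let $\Phi$ be the primitive of $\eta$ with $\Phi(0)=0$. Then $|\Phi\circ\psi_c|\lesssim e^{-\gamma n}$ for $|z|\le q_1$. The Taylor polynomial $T$ of $\Phi\circ\psi_c$ of degree $\lceil Mn\rceil$ satisfies
$$\sup_{\mathbb D}|T|\lesssim q_1^{-Mn}e^{-\gamma n}\to0,\qquad\max_{|z|\le q^2}|T-\Phi\circ\psi_c|\lesssim q^{Mn}.$$
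Apply Lemma 2.1 to $v=\operatorname{Re}T\circ\psi_c^{-1}$ and use Cauchy's estimate. □

**2.4. Growth of the Fitted Field.** From now on $u_d=u_0+\delta\xi$, where $\xi$ has rate $\tau$, and $\Omega$ is any optimal domain. Define
$$\sigma=\rho/\tau\in[\rho,1),\qquad n=\frac{\log\delta}{\log\sigma},\tag{2.16}$$
so that $\delta\tau^n=\rho^n$. Thus $n$ is the index at which the noise coefficients overtake $\lambda_j^{1/2}$. We write $X\preceq Y$ if $\limsup_{\delta\to0}n^{-1}\log(X/Y)\le0$.

The target is unattainable for small $\delta$. Otherwise, a sequence of attaining domains would converge to some $\Omega_c\supset\Omega_0$, and so would eventually contain $K^s$ for a fixed $s>\sigma$. Then $\partial_z\xi$ would be holomorphic near $K^s$, and Lemma 2.5 would give $\tau\le\rho/s<\tau$.

Hence Subsections 2.1 and 2.2 apply. Let $R=2\partial_ze$. Then $R_j=F_j-\delta\xi_j$ and $2J(\Omega)=\|R\|_B^2$.

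**Lemma 2.7.** *The following estimates hold.*

(i) $\|R\|_B\preceq\rho^n$.

(ii) *For every $\alpha>1$ there are indices $j=j(\delta)\le\alpha^2n$ with $|R_j|\succeq\rho^{\alpha n}$.*

(iii) *For $\sigma<s<1$, one has $s^n\preceq\max_{K^s}|F|\preceq s^n$.*

*Proof.* Put $E(N)^2=\sum_{j\ge N}|\xi_j|^2$. By (2.15), for $0<\alpha<\alpha'$,
$$E(\alpha n)\preceq\tau^{\alpha n},\qquad E(\alpha n)-E(\alpha'n)\ge\frac{E(\alpha n)^2-E(\alpha'n)^2}{2E(\alpha n)}\succeq\tau^{\alpha n}.\tag{2.17}$$
For $\alpha<1$, the function $\eta=\delta\sum_{j<\alpha n}\xi_j\phi_j$ satisfies $\|\eta\|_{\Omega_0}\preceq\sigma^{(1-\alpha)n}$. Lemma 2.6 and optimality give
$$\|R\|_B\le\delta E(\alpha n)+\rho^{2n}.\tag{2.18}$$
Letting $\alpha\uparrow1$ proves (i).

Since $F$ is eventually bounded on every $K^{s}$, Lemma 2.5 gives, for each $\varepsilon>0$ and small $\delta$,
$$|F_j|\lesssim e^{\varepsilon j}\rho^j.\tag{2.19}$$
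For $\alpha>1$, choose $j\in[\alpha n,\alpha^2n]$ with $|\xi_j|\succeq\tau^{\alpha n}$. Then $\delta|\xi_j|\succeq\rho^{\alpha n}\sigma^{-(\alpha-1)n}$, whereas $|F_j|\preceq\rho^{\alpha n}$. This proves (ii).

By (i), $|F_j|\le\delta|\xi_j|+\|R\|_B\preceq\sigma^n\tau^j$, uniformly for $j\le n$. Insert this and (2.19) into the expansion $F=\sum F_j\phi_j$, which converges uniformly on $K^s$ by Lemma 2.5. We obtain
$$\max_{K^s}|F|\preceq\sum_{j\le n}\sigma^n(s/\sigma)^j+\sum_{j>n}(e^{2\varepsilon}s)^j.$$
As $\varepsilon$ is arbitrary, the upper bound in (iii) follows.

For the lower bound, take $\alpha<\alpha'<1$. The triangle inequality, (2.18) with $\alpha'$, and (2.17) show that
$$\Big(\sum_{j\ge\alpha n}|F_j|^2\Big)^{1/2}\ge\delta E(\alpha n)-\delta E(\alpha'n)-\rho^{2n}\succeq\rho^n.$$
By Lemma 2.5, the left-hand side is $\preceq(\rho/s)^{\alpha n}\max_{K^s}|F|$. Let $\alpha\uparrow1$. □

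**2.5. The Asymptotic Law.** Each deep notch produces both zeros of the switching function and sign changes of $h$. These give opposite inequalities for the potential of the notches, and together they determine it.

**Theorem 2.8.** *Assume (2.8) and (2.9), and let $\xi$ have rate $\tau\in(\rho,1]$. For each small $\delta>0$, let $\Omega$ be any optimal domain for $u_0+\delta\xi$, with $m$ notches and tips $x_1,\dots,x_m$. Then, as $\delta\to0$,*
$$\Omega\to\Omega_0,\qquad m=(1+o(1))\frac{\log(1/\delta)}{\log(\tau/\rho)},\qquad J(\Omega)=\rho^{(2+o(1))m},$$
*and*
$$\frac1m\sum_{j=1}^m\varphi(x_j)\to\int_{\Gamma_0}\varphi\,d\mu\quad\text{for all }\varphi\in C(\overline D).$$
*If $u_0$ is not constant on $\partial D_-$, all but $o(m)$ notches are cracks.*

*Proof.* Fix $s\in(\sigma,1)$. For a finite measure $\nu\ge0$ on the unit circle, put
$$V_\nu(w)=2\int g(w,\cdot)\,d\nu-\log\frac{|w|}\rho.$$
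This function is harmonic in $A$ and vanishes on $|w|=\rho$.

*Step 1: the zeros of the switching function.* Fix $\rho'\in(\rho,s)$. For small $\delta$, the function $Q=w\,\partial_w(p\circ\zeta_\Omega)$ is holomorphic near $\rho'\le|w|\le1/\rho'$, with $Q(1/\bar w)=\overline{Q(w)}$. On the unit circle it has the same zeros as $k$. Since $\|\nabla p\|_\Omega\le\|R\|_B$, conformal invariance and interior estimates give $|Q|\lesssim\|R\|_B$ on both boundary circles.

Select two zeros in each arc $(t_j,t_{j+1})$, and call them $z_1,\dots,z_{2m}$. Let $g'$ be the Green function of $\{\rho'<|w|<1/\rho'\}$. The maximum principle gives
$$|Q|\lesssim\|R\|_B\exp\Big(-\sum_i g'(\cdot,z_i)\Big).\tag{2.20}$$

The curve $L=\zeta_\Omega(\{|w|=s\})$ surrounds $B$ and tends to $\Gamma^s$. If $v+i\widetilde v$ is holomorphic in $\Omega_0$, Green's formula and the Cauchy–Riemann equations yield
$$(\nabla e,\nabla v)_B=\int_L(p\,\partial_{\mathbf n}v-v\,\partial_{\mathbf n}p)=-\int_L(\widetilde v\,\partial_{\mathbf t}p+v\,\partial_{\mathbf n}p).$$
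Apply this to a primitive of a suitable unimodular multiple of $\phi_j$, with $j$ from Lemma 2.7(ii). By Lemma 2.5,
$$\rho^{\alpha n}\preceq|R_j|\preceq(s/\rho)^{\alpha^2n}\max_{|w|=s}|Q|.$$
Letting $\alpha\downarrow1$ gives $\max_{|w|=s}|Q|\succeq(\rho^2/s)^n$. Together with (2.20) and Lemma 2.7(i), this implies
$$\min_{|w|=s}\frac1n\sum_i g'(w,z_i)\le\log\frac s\rho+o(1).\tag{2.21}$$
Each summand is bounded below by a positive constant, so $m\lesssim n$.

Pass to a subsequence along which the counting measure of the $t_j$, divided by $n$, converges weakly to a measure $\nu$. We may also assume that its part belonging to deep notches converges to some $\nu'\le\nu$.

On every arc, the number of $z_i$ differs from twice the number of $t_j$ by a bounded amount. Their counting measure, divided by $n$, therefore tends to $2\nu$. Likewise, that of the points $w_i$ from Lemma 2.3 tends to $2\nu'$. Letting first $\delta\to0$ and then $\rho'\downarrow\rho$ in (2.21), we find
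$$\min_{|w|=s}V_{\nu'}\le\min_{|w|=s}V_\nu\le0.\tag{2.22}$$

*Step 2: the sign changes of the state error.* The functions
$$y=n^{-1}\log|H\circ\zeta_\Omega|-\log|w|$$
are subharmonic in $\{\sigma<|w|<1\}$. By Lemma 2.7(iii), $y\le o(1)$ on compact subsets.

Moreover, $\max_\Delta y\to0$ for every closed disc $\Delta$ in this annulus. Otherwise, along a subsequence, the two-constants theorem would give $y\le-\gamma<0$ in a fixed neighbourhood of $|w|=s$. The maximum principle and Cauchy's estimate would then contradict the lower bound in Lemma 2.7(iii).

Let $M=\max_{|w|=s}|Y|$. By Lemma 2.3(ii) and the minimum principle, $\operatorname{Re}Y+M\ge0$ for $s\le|w|\le1$. The circular means of $Y$ are constant and have modulus at most $M$. Harnack's inequality and the Cauchy–Riemann equations therefore give
$$\max_\Delta|Y|\lesssim M\tag{2.23}$$
for each closed disc $\Delta\subset\{s<|w|<1\}$. On the other hand, (2.12) shows that, locally uniformly,
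$$n^{-1}\log|Y|=y-V_{\nu'}+\log\rho+o(1).$$
Thus (2.23) implies $\max_\Delta V_{\nu'}\ge\min_{|w|=s}V_{\nu'}$. Shrinking $\Delta$ to a point yields
$$V_{\nu'}\ge\min_{|w|=s}V_{\nu'}\quad\text{in }\{s<|w|<1\}.\tag{2.24}$$

*Step 3: identification of the limit.* The minimum in (2.24) is nonpositive by (2.22). Since $V_{\nu'}=0$ on $|w|=\rho$, the inequality in (2.24) also holds for $\rho<|w|\le s$. Hence $V_{\nu'}$ attains its minimum over $A$ at an interior point. It is therefore constant, and equal to zero.

It follows that $V_\nu\ge0$, and (2.22) gives $V_\nu\equiv0$. By (2.11) and reflection, the Green potentials of $\nu$, $\nu'$ and $d\vartheta/2\pi$ agree almost everywhere in $\widetilde A$. Consequently,
$$\nu=\nu'=\frac{d\vartheta}{2\pi}.$$
The limit does not depend on the subsequence. Thus $m/n\to1$, and all but $o(n)$ notches are deep. The formula for $J$ follows from Lemma 2.7(i) and (ii).

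*Step 4: the tips.* Since $\nu$ has full support, $\max_j(t_{j+1}-t_j)\to0$. The functions $\beta$ converge uniformly to their counterpart for $\Omega_0$, because they are monotone, the Poisson integrals of $\beta(t)-t$ converge, and the limit is continuous. Hence $\arg x_j-\arg\psi_0(e^{it_j})\to0$ uniformly in $j$.

For deep notches we also have $c_\Omega<u_0(x_j)\le o(1)$, since $x_j\notin\Omega$ and $\Omega\to\Omega_0$. By (2.8), $x_j-\psi_0(e^{it_j})\to0$ uniformly over these notches. This proves the distribution law.

Finally, the tip of a sector lies on $\partial D_-$. If $u_0$ is not constant there, then $\Gamma_0\cap\partial D_-$ is finite by (2.9), so $\mu(\partial D_-)=0$. Hence there are only $o(m)$ sectors. □

## 3. Examples and Consequences

**3.1. Noise Profiles.** A Borel subset of a Banach space is *prevalent* [8] if some compactly supported probability measure gives full measure to all its translates. We identify profiles that differ by a constant.

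**Proposition 3.1.** (i) *The profiles of rate $1$ are prevalent.*

(ii) *Suppose that $\partial_z\xi$ is rational, has no pole in $B$, and has a pole in $\Omega_0$. Let $\sigma$ be the smallest $s$ for which $\Gamma^s$ contains a pole. Then $\xi$ has rate $\rho/\sigma$.*

*Proof.* (i) Add to a fixed $\xi$ the random profile with coefficients $j^{-2}U_j$, where the $U_j$ are independent and uniformly distributed in $\mathbb D$. Its law has compact support. The probability that $|\xi_j+j^{-2}U_j|<j^{-3}$ is at most $j^{-2}$. By the Borel–Cantelli lemma, the sum almost surely has rate $1$.

(ii) We use Ostrowski's overconvergence argument. Put $\Xi=2\partial_z\xi$ and $\tau=\rho/\sigma<1$. Lemma 2.5 gives $\limsup|\xi_j|^{1/j}\le\tau$. If (2.15) fails, there is $\tau_1<\tau$ such that, along a sequence of integers $N$, the sums $S_N=\sum_{j<N}\xi_j\phi_j$ satisfy
$$\|\Xi-S_N\|_B\le\tau_1^N,\qquad\|S_N\|_{\Omega_0}\le\sigma^{-N}e^{o(N)}.$$
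Let $q$ be the reduced denominator of $\Xi$. Since $\tau^{\omega(\sigma)}\sigma^{\omega(\sigma)-1}=1$, estimate (2.10) gives $q(\Xi-S_N)\to0$ on $\Gamma^\sigma$. At a pole of $\Xi$, however, this function has a nonzero value independent of $N$. □

In particular, the constant in Theorem 2.4 is sharp, and it is attained for almost every profile.

**Example 3.2.** Let $a$ and $b$ be constant. The elliptic test state of [3] is $u_0=4a^2-x^2-4y^2$, with $f=10$. It satisfies (2.8) and (2.9) if $b>2a$. Among the ellipses that solve the exact problem, almost every noise profile selects the one with semi-axes $2a$ and $a$. All but $o(m)$ notches are then cracks.

In [3, Example 1.4], $B$ is the unit disc and $f=4$. For $1<a<b$, the target reduces to $u_0=a^2-x^2-y^2$, so that $\Omega_0=D_-$ and $\rho=1/a$. Theorem 2.8 gives
$$\frac m{\log(1/\delta)}\to\begin{cases}1/\log a&\text{for almost every }\xi,\\[2pt]1/\log(a/|z_0|)&\text{for }\xi=\log|\cdot-z_0|,\quad1<|z_0|<a.\end{cases}$$

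**3.2. Discretization and Regularization.** We return to the general setting of Section 1. For large $N$, let $r_N$ minimize $J(\Omega[r])$ over the trigonometric polynomials of degree at most $N$ with $a\le r\le b$.

**Corollary 3.3.** *Every accumulation point of the domains $\Omega[r_N]$ is optimal. If the target is unattainable, no subsequence of $r_N$ converges uniformly.*

*Proof.* Every admissible $r$ is an increasing limit of continuous admissible functions. These in turn are uniform limits of admissible trigonometric polynomials. Both kinds of convergence imply convergence of the domains, so the discrete minima tend to $\min J$. A uniform limit would be a continuous minimizer, which Theorem 1.3 excludes. □

For an unattainable target, along a convergent subsequence, the discrete boundaries approach $\partial D$ between the notches and also approach every tip. They thus reproduce oscillations of the exact minimizer. A penalty in $H^{1/2}$, the space suggested at the end of [3], does not control these oscillations.

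**Proposition 3.4.** *Let $r_0$ be smooth with $a<r_0\le b$. For every $\alpha>0$,*
$$\inf_{\substack{r\in C^\infty(\mathbb S)\\ a\le r\le b}}\Big\{J(\Omega[r])+\alpha\|r-r_0\|_{H^{1/2}(\mathbb S)}^2\Big\}\le\min_{\substack{\Omega\in\mathcal U\\ \Omega\subset\Omega[r_0]}}J(\Omega).$$
*For $r_0=b$, the penalty therefore leaves the infimum unchanged.*

*Proof.* By the approximation just used, it suffices to compare with $\Omega[r]$ for smooth $a\le r\le r_0$. Points have zero $H^{1/2}$-capacity. Hence there are smooth functions $0\le\chi_N\le1$ that equal $1$ at $N$ equidistant points and tend to zero in $H^{1/2}$. Then $\widetilde r_N=r_0-\chi_N(r_0-r)$ tends to $r_0$ in $H^{1/2}$, while $\Omega[\widetilde r_N]\to\Omega[r]$. □

**Remark 3.5.** The computations in [3] use an attainable target and a volume constraint, so our theorems do not describe those particular runs. We do not treat volume constraints, sources that change sign, or three space dimensions.
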